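# A Square-Root Barrier for Concept Drift Detection Through Resampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The resampling detector of Harel et al. (2014) trains on $k$ past examples, measures the loss on $m$ new ones, and compares it with the losses on shuffled splits. We ask how far it can be improved by the choice of learner and loss. Suppose one of $d$ independent binary features becomes predictive, a change that is evident from $O(\log d)$ examples. We prove that the detector needs $m=\tilde\Omega(\sqrt{\min(k,d)})$. This holds for every learner that ignores the order of its training set, stable or not, and every bounded loss, provided the test's margin is at least inverse polynomial. The zero-one loss needs no margin. Specially designed stable learners and losses attain the bound up to logarithmic factors. The lower bound extends, through a spectral parameter, to all finite families of drifts with density ratios in $[3/4,5/4]$.

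## 1. Introduction

A predictor that runs on a data stream should be retrained when the concept changes. Harel, Crammer, El-Yaniv and Mannor (2014) detect such times with a wrapper around the learner itself, called PERM. They prove that, for stable learners, comparing ordered and shuffled splits reveals a sufficiently large change in the risk of the *trained predictor*.

Their motivation is broader: to detect change relative to a *hypothesis class*, at a sample cost governed by that class. They illustrate this with L1-bounded linear predictors over a dictionary, in which a word starts to correlate with a user's rating. With $d$ words, $O(\log d)$ new examples suffice to find that word. The old predictor has no reason to use it, however, so its risk may hardly move.

This observation alone does not show that PERM fails. The shuffled learners are trained on some of the new examples, and together they see all of them. Indeed, we show that with a suitable learner PERM detects this drift from $O(\sqrt d)$ examples, whereas thresholding the loss of a frozen predictor takes nearly $d$.

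Our main result is that no learner does substantially better on long training windows. Up to logarithmic factors, and with an inverse polynomial margin, the best possible test window is $\sqrt{\min(k,d)}$. The lower bound holds even if the learner knows the old distribution and all candidate drifts, and the number of shuffles is unlimited. Hence the guarantee for the trained predictor cannot be extended to the class at the sample cost of learning that class. In addition, the required window *grows* with the training window until $k$ reaches about $d$.

### 1.1. Related Work

The closest work is that of Hinder et al. (2022), who relate changes in test-train error to changes in the optimal model and show that either can occur without the other. Minato et al. (2026) show that an adaptive classifier can erase the evidence needed by a cumulative error monitor. Neither gives a lower bound for detectors that retrain on shuffled data. Luo & Barber (2024) bound the power of black-box tests of an algorithm's risk, which is a different task. We know of no earlier lower bound specific to resampling detectors that holds for all learners.

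The obstacle is not permutation calibration, which is minimax optimal in many problems (Kim et al., 2022). It is the form of the statistic: an average, over one window, of a loss learned from the other. Classifier two-sample tests (Lopez-Paz & Oquab, 2017) tell the learner which window each training example came from, and are outside our lower bound.

We use several known ideas. The dictionary example is a form of the hide-and-seek problem (Shamir, 2014), and the gap between quadratic and maximum statistics for sparse signals is classical (Donoho & Jin, 2004). Our spectral parameter and the use of Bessel's inequality come from statistical query theory (Blum et al., 1994; Feldman, 2017). The four-term comparison in Lemma 7 is inspired by cut-and-paste arguments in communication complexity (Bar-Yossef et al., 2004). Two of our upper bounds make PERM compute a quadratic statistic of the kind used by Chen & Qin (2010) and Gretton et al. (2012).

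## 2. Limits of the Detection Scheme

Let $\mathcal Z=\mathcal X\times\mathcal Y$ be finite. Samples are multisets, and $+$ denotes their union. A learner $A$ maps a multiset $S$ to a predictor $A_S$ with loss $\ell(A_S,z)\in[0,1]$. It may use fresh randomness in each run. Order-dependent learners are therefore included when each training set is presented in random order.

**Definition 1 (Drift family).** A drift family consists of a distribution $\mathcal D_0$ with full support and $d\ge2$ nonzero functions $u_1,\dots,u_d:\mathcal Z\to[-1,1]$ of mean zero under $\mathcal D_0$. The possible new concepts are
$$\mathcal D_\theta=(1+u_\theta/4)\,\mathcal D_0,\qquad \theta=1,\dots,d.$$
With inner products in $L^2(\mathcal D_0)$, the *spectral parameter* is
$$\lambda=\min_{\pi}\ \max_{\|\phi\|=1}\ \sum_\theta\pi_\theta\langle u_\theta,\phi\rangle^2\in(0,1],$$
where $\pi$ ranges over probability vectors.

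We fix a minimizing $\pi$ and set $L=\ln(2d/\lambda)>1$. If the $u_\theta$ are orthonormal, then $\pi$ is uniform and $\lambda=1/d$.

We study one detection step. The training window is $S\sim\mathcal D_0^k$. The independent test window is $T\sim\mathcal D_0^m$ under $\mathbb P_0$, and $T\sim\mathcal D_\theta^m$ under $\mathbb P_\theta$. The ordered loss is
$$\hat R_{ord}=\frac1m\sum_{z\in T}\ell(A_S,z).$$
An alarm is raised when $\hat R_{ord}>\tau+\Delta$, where $\Delta$ is a margin and $\tau\in[0,1]$ is a threshold computed from the data and independent randomness. The learner, loss and threshold may depend on $k$, $m$ and the drift family, but not on $\theta$. We treat two kinds of threshold, the simpler one first. All proofs are in the supplementary material.

### 2.1. Thresholds from the training window

The following baseline is an argument of statistical query type.

**Theorem 2 (Frozen predictor).** *Suppose $\tau$ depends on the data only through $S$. For every drift family, learner, loss and $\Delta\in(0,1]$,*
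$$\sum_\theta\pi_\theta\,\mathbb P_\theta[\hat R_{ord}>\tau+\Delta]\le\mathbb P_0[\hat R_{ord}>\tau]+3\ln(2/\Delta)\sqrt{m\lambda}.$$

### 2.2. Thresholds from the pooled windows

A threshold obtained by shuffling depends on the pooled multiset $S+T$. We allow any such dependence.

**Theorem 3 (Resampling).** *Suppose $\tau$ depends on the data only through $S+T$. For every drift family, learner, loss and $\Delta\in(0,1]$,*
$$\sum_\theta\pi_\theta\,\mathbb P_\theta[\hat R_{ord}>\tau+\Delta]\le\mathbb P_0[\hat R_{ord}>\tau]+\varepsilon(\Delta),$$
*where*
$$\varepsilon(\Delta)=36\ln(2/\Delta)\,m\sqrt{L\lambda+L^2/k}.$$

The terms of the bound can be read as follows.

1. The term $m\sqrt\lambda$ replaces $\sqrt{m\lambda}$ in Theorem 2. It reflects the ability of resampling to exploit *pairs* of test examples.
2. The term $m/\sqrt k$ reflects dilution. A shuffled learner must notice at most $m$ new examples in a training set of size $k$.
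3. The margin enters only logarithmically, so rescaling the loss by a polynomial factor gains little.

The theorem also applies to the two-sided rule in Theorem 3 of Harel et al. Their permutation loss $\hat R_{perm}$ is a function of $S+T$, and the second side follows by replacing $\ell$ with $1-\ell$. Thus, for any $t\ge0$, the $\pi$-averaged probability of $|\hat R_{ord}-\hat R_{perm}|>t+\Delta$ is at most the false alarm rate at threshold $t$, plus $2\varepsilon(\Delta)$.

## 3. Test Procedure

PERM (Algorithm 3 of Harel et al.) draws $P$ independent uniform splits of $S+T$ into $k$ training and $m$ test examples. Let $\hat R_1,\dots,\hat R_P$ be their test losses. At level $\delta\in(0,1)$ it raises an alarm if
$$\frac{1+\#\{i:\hat R_{ord}-\hat R_i\le\Delta\}}{P+1}\le\delta .$$

**Corollary 4 (Power of PERM).** *For every drift family, learner, loss, $P$ and $\Delta\in(0,1]$, the $\pi$-averaged detection probability of PERM is at most $\delta+\varepsilon(\Delta)$. If $\Delta=0$ and the loss takes values in multiples of $1/B$ for a positive integer $B$, it is at most $\delta+\varepsilon(1/(2mB))$.*

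The case $B=1$ is the zero-one loss. The corollary also covers each look-ahead test in the gradual drift scheme of Harel et al., when the training window is from $\mathcal D_0$ and the look-ahead window is from $\mathcal D_\theta$.

For the converse, we use predictors that assign a cost in $[0,1]$ to each label and pay the cost of the observed label. These learners are designed for detection, and we do not claim that they predict well.

**Theorem 5 (Attainable windows).** *For each $\delta\in(0,1/4]$ there is a constant $C_\delta$ with the following property. Let $m\le k$, $P\ge1/\delta$ and $0\le\Delta\le\lambda^2/(32k)^2$. Suppose one of these conditions holds:*

- *(a) $m\ge C_\delta/\lambda$;*
- *(b) the $u_\theta$ are orthonormal and $m\ge C_\delta\sqrt d$;*
- *(c) the $u_\theta$ are orthonormal and $m\ge C_\delta\sqrt{k\ln d}$.*

*Then there is a learner with uniform stability $O(1/k)$ for which PERM has false alarm probability at most $\delta$ and detects each $\mathcal D_\theta$ with probability at least $1-\delta$.*

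In particular, take any drift family, $k\ge 2C_\delta L/\lambda$ and the margin $\lambda^2/(32k)^2$. The best window then lies between $\lambda^{-1/2}$ and $\lambda^{-1}$, up to constants and logarithmic factors in $d$, $k$ and $1/\lambda$.

## 4. The Dictionary Example

Let $x$ be uniform on $\{\pm1\}^d$, let $y$ be an independent fair sign, and put $u_\theta(x,y)=yx_\theta$. These functions are orthonormal. Under $\mathcal D_\theta$ the input distribution is unchanged, but $y=x_\theta$ with probability $5/8$. The zero-one risk of $x\mapsto x_\theta$ falls from $1/2$ to $3/8$. This is a concept change with respect to that hypothesis, in the sense of Definition 2 of Harel et al.

**Corollary 6 (Square-root law).** *Fix $\delta\in(0,1/4]$, $P\ge1/\delta$ and $\Delta=(32dk)^{-2}$. Let $m^*$ be the smallest window for which some learner and loss make PERM detect every drift of the dictionary example with probability at least $1-\delta$. There are $c,C>0$, depending only on $\delta$, such that for $k\ge C\ln d$,*
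$$c\,\frac{\sqrt{\min(k,d)}}{\ln^2(dk)}\ \le\ m^*\ \le\ C\min\{\sqrt d,\sqrt{k\ln d}\}.$$

For comparison, consider the scan test that raises an alarm when $\max_\theta\sum_{z\in T}u_\theta(z)\ge m/8$. By Hoeffding's inequality, both of its error probabilities are at most $de^{-m/128}$.

*Table 1. Test windows in the dictionary example. The first two rows use the margin of Corollary 6 and thresholds with $\mathbb P_0[\hat R_{ord}>\tau]\le\delta$.*

| Detector | Window |
|---|---|
| Loss threshold for a frozen predictor | $\tilde\Omega(d)$ |
| PERM with the best learner and loss | $\tilde\Theta(\sqrt{\min(k,d)})$ |
| Scan test | $O(\log d)$ |

## 5. Discussion

In the dictionary example with a long training window, resampling can save a square root over a frozen predictor. It remains exponentially more expensive than searching the class on the new window. To detect newly useful hypotheses quickly, one must therefore change the statistic, since changing the learner is not enough.

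Our results concern a single detection step on independent data, with density ratios in $[3/4,5/4]$. We have not optimized the logarithmic factors. We also leave open the case of margin exactly zero with real losses of unlimited precision.

## References

Bar-Yossef, Z., Jayram, T.S., Kumar, R., and Sivakumar, D. An information statistics approach to data stream and communication complexity. *JCSS*, 2004.

Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y., and Rudich, S. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In *STOC*, 1994.

Chen, S.X. and Qin, Y.-L. A two-sample test for high-dimensional data with applications to gene-set testing. *Ann. Statist.*, 2010.

Donoho, D. and Jin, J. Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.*, 2004.

Feldman, V. A general characterization of the statistical query complexity. In *COLT*, 2017.

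Gretton, A., Borgwardt, K., Rasch, M., Schölkopf, B., and Smola, A. A kernel two-sample test. *JMLR*, 2012.

Harel, M., Crammer, K., El-Yaniv, R., and Mannor, S. Concept drift detection through resampling. In *ICML*, 2014.

Hinder, F., Vaquet, V., Brinkrolf, J., and Hammer, B. On the change of decision boundaries and loss in learning with concept drift. *arXiv:2212.01223*, 2022.

Kim, I., Balakrishnan, S., and Wasserman, L. Minimax optimality of permutation tests. *Ann. Statist.*, 2022.

Lopez-Paz, D. and Oquab, M. Revisiting classifier two-sample tests. In *ICLR*, 2017.

Luo, Y. and Barber, R.F. The limits of assumption-free tests for algorithm performance. *arXiv:2402.07388*, 2024.

Minato, R., Popineau, F., Rimmel, A., and Doan, B.-L. The blind spot paradox: When adaptive classifiers defeat drift detectors. *arXiv:2610.05853*, 2026.

Shamir, O. Fundamental limits of online and distributed algorithms for statistical learning and estimation. In *NIPS*, 2014.

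Tropp, J.A. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.

# Supplementary Material

## A. Preliminaries

Given $\theta$, call a random point *neutral*, *positive* or *negative* if its law is $\mathcal D_0$, $(1+u_\theta)\mathcal D_0$ or $(1-u_\theta)\mathcal D_0$, respectively. Such points are drawn independently. Write $\bar u_\theta(Y)$ for the average of $u_\theta$ over a multiset $Y$. Put
$$\mu=\lambda+L/k,\qquad w(z)=(\sqrt{\pi_\theta}\,u_\theta(z))_{\theta\le d},\qquad \Sigma=\mathbb E_0[ww^\top].$$
Then $\|w(z)\|\le1$ and $\|\Sigma\|=\lambda$. We use three standard facts.

**Bessel's inequality.** For a real random vector $v$ and a complex random variable $\zeta$ with $|\zeta|\le1$,
$$\|\mathbb E[v\zeta]\|^2\le\|\mathbb E[vv^\top]\|.\tag{1}$$
This is Cauchy–Schwarz applied in each unit direction.

**Matrix Chernoff bound** (Tropp, 2015, Theorem 5.1.1). Independent positive semidefinite $d\times d$ matrices $M_j$ of norm at most $\eta$ satisfy $\mathbb E\|\sum M_j\|\le(e-1)\|\sum\mathbb EM_j\|+\eta\ln d$. Hence, for a multiset $Y$ of at least $k$ neutral points,
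$$\mathbb E\|\hat\Sigma_Y\|\le2\mu,\qquad\text{where }\hat\Sigma_Y=\frac1{|Y|}\sum_{z\in Y}w(z)w(z)^\top.\tag{2}$$

**Maximal inequality.** For a multiset $N$ of $r$ neutral points, let $X_\theta(N)=\sqrt r\,\bar u_\theta(N)$. These variables are 1-sub-Gaussian, so
$$\mathbb E\max_\theta|X_\theta(N)|\le\sqrt{2\ln(2d)}\le\sqrt{2L}.\tag{3}$$

## B. The Main Lemma

The lemma shows that a function of the training data, multiplied by a function of the pooled data, cannot correlate much with the drifting direction on fresh points.

**Lemma 7.** *Let $k\ge36m^2L$, and let the integers $q\ge0$, $r\ge1$ satisfy $m-q\ge3r-2$. Let $\alpha,\gamma$ be complex functions of modulus at most one that do not depend on $\theta$. For multisets of sizes $|S|=k$ and $|W|=k+m-r$, define*
$$K_\theta(S,W)=\big|\mathbb E_N[X_\theta(N)\,\alpha(S,N)\,\gamma(W,N)]\big|^2,$$
*where $N$ consists of $r$ neutral points. Let $S$ consist of neutral points. Let $C$ consist of $m-r$ points, of which $b\sim\mathrm{Bin}(q,1/2)$ are positive and the rest are neutral. Then*
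$$\sum_\theta\pi_\theta\,\mathbb E K_\theta(S,S+C)\le4\lambda+3L\mu q^2/r.$$

*Proof.* By Cauchy–Schwarz and (1), for all $S,W$,
$$0\le K_\theta(S,W)\le1,\qquad\sum_\theta\pi_\theta K_\theta(S,W)\le\lambda.\tag{4}$$
Let $\omega=(N,N')$ be two independent copies of $N$. Expanding the square gives
$$K_\theta(S,W)=\mathbb E_\omega[\xi_\theta(\omega)G_\omega(S)H_\omega(W)],\tag{5}$$
where
$$\xi_\theta=X_\theta(N)X_\theta(N'),\quad G_\omega(S)=\alpha(S,N)\overline{\alpha(S,N')},\quad H_\omega(W)=\gamma(W,N)\overline{\gamma(W,N')}.$$
By (3), $\mathbb E\max_\theta|\xi_\theta|\le2L$.

The *null law* is the law of $(S,S+C)$ when all points are neutral. It does not depend on $\theta$, so by (4) the $\pi$-average of $\mathbb EK_\theta$ under it is at most $\lambda$.

**Step 1: four multisets.** Fix $\theta$ and $b$, and set $a=q-b$. Draw a multiset $V$ of $k+a+r-1\le2k$ neutral points. Let $\mathcal E_\theta$ be the event that $|\sum_{z\in V}u_\theta(z)|\le2\sqrt{kL}$. By Hoeffding's inequality it fails with probability at most $2e^{-L}\le\lambda$.

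On $\mathcal E_\theta$, every multiset $Y$ of size at least $k$ obtained from $V$ by at most $m$ insertions or deletions satisfies
$$|\bar u_\theta(Y)|\le2\sqrt{L/k}+m/k\le1/(2m).\tag{6}$$

A *biased deletion* removes an element $z$ with probability proportional to $1-u_\theta(z)$. To *fill* a multiset is to add neutral points until its size is $k+m-r$. Given $V$, generate the following independently:

- $S^0$, by $a+r-1$ uniform deletions;
- $S^1$, by $a$ biased deletions followed by $r-1$ uniform deletions (needed only on $\mathcal E_\theta$);
- $W^0$, by filling $V$;
- $W^1$, by adding $b$ positive points and then filling.

The last filling uses $m-q-2r+1\ge r-1$ points. The pair $(S^0,W^1)$ has the law of $(S,S+C)$ given $b$, and $(S^0,W^0)$ has the null law.

**Step 2: change of measure.** Let $Y_j$ be the multiset after $j\le a$ biased deletions, and let $z_1,\dots,z_j$ be the deleted points. Relative to uniform deletions, this process has likelihood ratio
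$$\prod_{l\le j}\frac{1-u_\theta(z_l)}{1-\bar u_\theta(Y_{l-1})}\le2\prod_{l\le j}(1-u_\theta(z_l))\qquad\text{on }\mathcal E_\theta,$$
by (6) and $(1-1/(2m))^m\ge1/2$. Under uniform deletions, the deleted and remaining points are independent and neutral. We conclude:

**(i)** Restricted to $\mathcal E_\theta$, the law of $(Y_j,z_1,\dots,z_j)$ is at most twice the law of a neutral multiset together with $j$ independent negative points.

Next let $Y'_j$ be $V$ plus $j\le b$ positive points. Its density relative to a neutral multiset is the average of $\prod(1+u_\theta(z))$ over its $j$-element subsets. By Maclaurin's inequality this is at most $(1+\bar u_\theta(Y'_j))^j$. Using (6) and $(1+1/(2m))^m\le2$, we conclude:

**(ii)** Restricted to $\mathcal E_\theta$, the law of $Y'_j$ is at most twice that of a neutral multiset.

By (i), the law of $(S^1,W^1)$ restricted to $\mathcal E_\theta$ is at most twice that of $(S,S+C')$. Here $C'$ has $a$ negative points, $b$ positive points and otherwise neutral points. A fair mixture of a positive and a negative point is neutral. Therefore:

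**(iii)** After averaging over $b\sim\mathrm{Bin}(q,1/2)$, the law of $(S^1,W^1)$ restricted to $\mathcal E_\theta$ is at most twice the null law.

**Step 3: comparing the four pairs.** On $\mathcal E_\theta$, let $\Psi_{ij}=\mathbb E[K_\theta(S^i,W^j)\mid V]$ and
$$\partial G=\mathbb E[G_\omega(S^0)-G_\omega(S^1)\mid V],\qquad\partial H=\mathbb E[H_\omega(W^1)-H_\omega(W^0)\mid V].$$
Since $\Psi_{10}\ge0$, conditional independence and (5) give
$$\Psi_{01}\le\Psi_{01}+\Psi_{10}=\Psi_{00}+\Psi_{11}+\mathbb E_\omega[\xi_\theta\,\partial G\,\partial H].\tag{7}$$
Average over $V$, $b$ and $\theta\sim\pi$. The complement of $\mathcal E_\theta$ contributes at most $\lambda$, the term $\Psi_{00}$ at most $\lambda$, and the term $\Psi_{11}$ at most $2\lambda$ by (iii). To bound the last term, fix $b$ and $\omega$.

**Step 4: the insertions.** Let $\tilde H(Y)$ be the expectation of $H_\omega$ after filling $Y$. Suppose the filling $B$ has $\nu\ge r$ points. By symmetry among these points, adding one positive point changes $\tilde H$ in expectation by
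$$\rho_\theta(Y)=\mathbb E_{z\sim\mathcal D_0}[u_\theta(z)\tilde H(Y+z)]=\mathbb E_B[\bar u_\theta(B)H_\omega(Y+B)].$$
The average of $w$ over $B$ has second-moment matrix $\Sigma/\nu$. By (1), $\sum_\theta\pi_\theta|\rho_\theta(Y)|^2\le\lambda/r$ for every such $Y$.

Telescoping gives $\partial H=\sum_{j<b}\mathbb E[\rho_\theta(Y'_j)\mid V]$, and each $Y'_j$ in this sum has $\nu\ge r$. Cauchy–Schwarz and (ii) yield
$$\sum_\theta\pi_\theta\,\mathbb E[1_{\mathcal E_\theta}|\partial H|^2]\le2b^2\lambda/r.\tag{8}$$

**Step 5: the deletions.** Let $\tilde G(Y)$ be the average of $G_\omega$ over the $k$-element subsets of $Y$, and suppose $\nu=|Y|-k\ge r$. One biased deletion changes $\tilde G$ in expectation by $-\sigma_\theta(Y)/(1-\bar u_\theta(Y))$, where
$$\begin{aligned}\sigma_\theta(Y)&=\frac1{|Y|}\sum_{z\in Y}(u_\theta(z)-\bar u_\theta(Y))\,\tilde G(Y-z)\\&=\mathbb E_B[(\bar u_\theta(B)-\bar u_\theta(Y))\,G_\omega(Y-B)].\end{aligned}$$
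Here $B$ is a uniform $\nu$-element subset of $Y$. Under sampling without replacement, the average of $w$ over $B$ has covariance at most $\hat\Sigma_Y/\nu$ in the semidefinite order. By (1), $\sum_\theta\pi_\theta|\sigma_\theta(Y)|^2\le\|\hat\Sigma_Y\|/r$.

Telescope over $Y_0,\dots,Y_{a-1}$, all of which have $\nu\ge r$. By (6), $(1-\bar u_\theta(Y_j))^{-2}\le4$. Cauchy–Schwarz, (i) and (2) yield
$$\sum_\theta\pi_\theta\,\mathbb E[1_{\mathcal E_\theta}|\partial G|^2]\le16a^2\mu/r.\tag{9}$$

**Step 6: conclusion.** Bounds (8) and (9) hold for every $\omega$. The last term of (7) therefore contributes at most
$$\mathbb E_\omega\max_\theta|\xi_\theta|\cdot\frac{\sqrt{32\lambda\mu}\,ab}{r}\le\frac{3L\mu q^2}{r},$$
using $\lambda\le\mu$ and $ab\le q^2/4$. ∎

## C. Proofs of the Lower Bounds

**Proof of Theorems 2 and 3.** Condition on the learner's randomness in the ordered run.

*Reduction to products.* Let $\varphi$ be the indicator of $[\Delta/2,1+\Delta/2]$ convolved with the uniform density on $[-\Delta/2,\Delta/2]$, extended with period 4. On $[-1,1]$,
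$$1[x>\Delta]\le\varphi(x)\le1[x>0].$$
For $j\ne0$, the coefficients of its Fourier series $\sum_jc_je^{\mathrm i\pi jx/2}$ satisfy
$$|c_j|\le\frac1{\pi|j|}\min\Big\{1,\frac4{\pi|j|\Delta}\Big\}.$$
Splitting the sum at $|j|=\lceil1/\Delta\rceil$ gives
$$\sum_{j\ne0}|c_j|\le\frac2\pi\Big(1+\ln\frac2\Delta+\frac4\pi\Big)\le3\ln\frac2\Delta.\tag{10}$$
It suffices to compare $\mathbb E\varphi(\hat R_{ord}-\tau)$ under $\mathbb P_\theta$ and $\mathbb P_0$. The constant Fourier term cancels.

Fix $j\ne0$. Put $g(S,z)=e^{\mathrm i\pi j\ell(A_S,z)/(2m)}$, and let $\psi$ be the average of $e^{-\mathrm i\pi j\tau/2}$ over the threshold's own randomness. Thus $\psi$ is a function of $S$ in Theorem 2 and of $S+T$ in Theorem 3. Define
$$F_\theta(t)=\mathbb E\Big[\psi\prod_{z\in T}g(S,z)\Big],\qquad S\sim\mathcal D_0^k,\quad T\sim((1+tu_\theta)\mathcal D_0)^m,$$
and $D=\sum_\theta\pi_\theta|F_\theta(1/4)-F_\theta(0)|$. By (10), it is enough to show $D\le\sqrt{m\lambda}$ for Theorem 2 and $D\le12m\sqrt{L\mu}$ for Theorem 3.

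*The derivative.* For $t\in[0,1/4]$,
$$F'_\theta(t)=m\,\mathbb E\Big[u_\theta(z_1)\,\psi\prod_{z\in T}g(S,z)\Big],$$
where $z_1\in T$ is neutral and the other $m-1$ points have law $(1+tu_\theta)\mathcal D_0$.

Generate each of these other points by first marking it with probability $2t$. A marked point is positive or neutral with equal probability, and an unmarked point is neutral. Let $q$ be the number of marks and set $r=\lceil(m-q)/3\rceil$, so that $m-q\ge3r-2$. Since $m-q-1\sim\mathrm{Bin}(m-1,1-2t)$,
$$\mathbb E\frac1r\le3\,\mathbb E\frac1{m-q}\le\frac3{m(1-2t)}\le\frac6m.\tag{11}$$

Given the marks, let $N$ consist of $z_1$ and $r-1$ unmarked points, and let $C=T-N$. Then $C$ has the distribution specified in Lemma 7. By symmetry within $N$, we may replace $u_\theta(z_1)$ with $X_\theta(N)/\sqrt r$.

Take $\alpha(S,N)=\prod_{z\in N}g(S,z)$. Take $\gamma=1$ for Theorem 2 and $\gamma(W,N)=\psi(W+N)$ for Theorem 3. Averaging over $N$ first, and bounding the remaining factors by one, gives
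$$|F'_\theta(t)|\le m\,\mathbb E\sqrt{K_\theta(S,S+C)/r}.\tag{12}$$

*Theorem 2.* Here $K_\theta$ depends only on $S$, whose law does not depend on $\theta$. By (1), $\sum_\theta\pi_\theta K_\theta\le\lambda$. Jensen's inequality, (11) and (12) give $\sum_\theta\pi_\theta|F'_\theta(t)|\le\sqrt{6m\lambda}$. Integrating over $[0,1/4]$ gives $D\le\sqrt{m\lambda}$.

*Theorem 3.* If $k<36m^2L$, then $12m\sqrt{L\mu}\ge12mL/\sqrt k>2\ge D$. Otherwise apply Lemma 7 for each $q$. With Jensen's inequality, (11) and $q\le m$, we obtain
$$\sum_\theta\pi_\theta|F'_\theta(t)|\le m\,\mathbb E\Big[2\sqrt{\lambda/r}+\sqrt{3L\mu}\,\frac qr\Big]\le(2+6\sqrt3)\,m\sqrt{L\mu}.$$
Integrating gives $D\le4m\sqrt{L\mu}$. ∎

**Proof of Corollary 4.** Let $J=\lfloor\delta(P+1)\rfloor$. If $J=0$, PERM never raises an alarm. Otherwise let $\tau$ be the $J$-th largest of $\hat R_1,\dots,\hat R_P$. PERM raises an alarm exactly when $\hat R_{ord}>\tau+\Delta$, and $\tau$ can be generated from $S+T$ alone.

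Under $\mathbb P_0$ the $P+1$ losses are exchangeable, so
$$\mathbb P_0[\hat R_{ord}>\tau]\le J/(P+1)\le\delta.\tag{13}$$
Theorem 3 gives the first claim. For the second, all empirical losses are multiples of $1/(mB)$, so the margins $0$ and $1/(2mB)$ define the same test. ∎

## D. Proofs of the Upper Bounds

**Proof of Theorem 5.** The false alarm bound is (13). For detection, we define what it means for a split to be *good*, so that a good ordered split has loss exceeding that of every good shuffled split by more than $\Delta$.

It suffices that the ordered split is bad with probability at most $\delta/2$, and each shuffled split with probability at most $\delta^2/4$. Indeed, $J\ge\delta(P+1)/2$, so by Markov's inequality at least $J$ shuffled splits are bad with probability at most $\delta/2$.

Since $m\le k$, Hoeffding's inequality for sampling without replacement gives
$$\mathbb P[\text{a shuffled test set has more than }2m/3\text{ points of }T]\le e^{-m/18}.\tag{14}$$

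*A quadratic learner.* Let $v$ map $\mathcal Z$ to a Euclidean unit ball, with $\mathbb E_0v=0$. Put
$$M=\mathbb E_0[vv^\top],\qquad s_\theta=\|\mathbb E_0[u_\theta v]\|^2,\qquad s=\min_\theta s_\theta,$$
and suppose $s\ge\lambda^2$. We show that $m\ge C_\delta\|M\|_F/s$ suffices. By (1), $s\le\|M\|_F$, so this condition also gives $m\ge C_\delta$.

Let $Q(Y)$ be the sum of $\langle v(z),v(z')\rangle$ over unordered pairs of elements of $Y$. With $k=|S|$, define
$$\ell(A_S,z)=\frac12-\frac1{4k^2}\Big(\frac{Q(S)}m+\sum_{z'\in S}\langle v(z'),v(z)\rangle\Big).$$
This loss lies in $[1/4,3/4]$ and changes by $O(1/k)$ when a training point is removed. For every split $(S',T')$ of $S+T$, the test loss is exactly
$$\frac12-\frac{Q(S+T)}{4k^2m}+\frac{Q(T')}{4k^2m}.\tag{15}$$
Only the last term depends on the split.

Condition on the indices in $T'$, and suppose $j$ of its points come from $\mathcal D_\theta$. Then $\mathbb EQ(T')=\binom j2s_\theta/16$. Let $\Gamma_l\preceq\frac54M$ be the covariance of $v$ at the $l$-th point of $T'$. Let $e_l$ be the sum of the means of $v$ at the other points, so that $\|e_l\|^2\le m^2s_\theta/16$. By independence,
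$$\operatorname{Var}Q(T')=\sum_{l<l'}\operatorname{tr}(\Gamma_l\Gamma_{l'})+\sum_le_l^\top\Gamma_le_l\le m^2\|M\|_F^2+m^3s_\theta\|M\|_F.$$
Put $Q_*=\binom m2s_\theta/16\ge m^2s_\theta/64$. The variance is then at most $64^2(C_\delta^{-2}+C_\delta^{-1})Q_*^2$.

The mean is $Q_*$ for the ordered split, and at most $4Q_*/9$ when $j\le2m/3$. Call the ordered split good if $Q(T)\ge3Q_*/4$, and a shuffled split good if $Q(T')\le Q_*/2$. For large $C_\delta$, Chebyshev's inequality and (14) give the required probabilities. By (15), the gap between the losses is at least
$$\frac{Q_*}{16k^2m}\ge\frac{ms}{1024k^2}>\Delta.$$

*Case (a).* Apply the minimax theorem to priors and to positive semidefinite operators of trace one on the mean-zero functions in $L^2(\mathcal D_0)$. It gives such an operator $\Phi$ with $\langle u_\theta,\Phi u_\theta\rangle\ge\lambda$ for all $\theta$. Write $\Phi=\sum_jp_j\,\phi_j\otimes\phi_j$, with orthonormal $\phi_j$ and positive $p_j$ summing to one.

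Averaging the inequality over $\pi$ shows that every $\phi_j$ is an eigenfunction of $\sum_\theta\pi_\theta\,u_\theta\otimes u_\theta$ for its largest eigenvalue $\lambda$. Hence
$$|\phi_j(z)|=\lambda^{-1}\Big|\sum_\theta\pi_\theta u_\theta(z)\langle u_\theta,\phi_j\rangle\Big|\le\lambda^{-1/2}.$$
The map $v=(\sqrt{\lambda p_j}\,\phi_j)_j$ therefore has $\|v\|\le1$, $s\ge\lambda^2$ and $\|M\|_F\le\lambda$. So $m\ge C_\delta/\lambda$ suffices.

*Case (b).* Take $v=(u_1,\dots,u_d)/\sqrt d$. Then $s=1/d\ge\lambda^2$ and $\|M\|_F=1/\sqrt d$, so $m\ge C_\delta\sqrt d$ suffices.

*Case (c).* Use instead
$$\ell(A_S,z)=\frac12-\frac1{2k}\,1\Big[\max_\theta\sum_{z'\in S}u_\theta(z')\ge\frac m{24}\Big],$$
which also has uniform stability $O(1/k)$. Call the ordered split good if the indicator is zero, and a shuffled split good if it is one. The gap between the losses is $1/(2k)>\Delta$.

By Hoeffding's inequality, the ordered split is bad with probability at most $de^{-m^2/(1152k)}$. Outside the event in (14), a shuffled training set contains at least $m/3$ drifted points, so its sum of $u_\theta$ has mean at least $m/12$. A shuffled split is therefore bad with probability at most $e^{-m/18}+e^{-m^2/(1152k)}$. Both probabilities are small enough for large $C_\delta$. ∎

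**Proof of Corollary 6.** Here $\lambda=1/d$ and $L=\ln(2d^2)$. By Corollary 4, detection requires $\varepsilon(\Delta)\ge1-2\delta\ge1/2$, which gives the lower bound. The upper bound follows from Theorem 5(b) and (c). The window it uses is at most $k$ when $k\ge C\ln d$ and $C$ is large enough. ∎
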